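# Can It Collect Them All? Temporal Composition of Value Functions at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can fetch each of $n$ objects should be able to fetch all of them without further learning. We ask how well this can be done in entropy-regularised reinforcement learning (RL), where the agent pays both for its route and for departing from a reference policy. In deterministic, reversible environments, we show that greedy composition costs $O(\log n)$ times the optimum at every temperature, and that this is tight. We then give a polynomial-time composition whose cost is within an absolute constant factor of the optimum. The constant does not depend on the environment, the number of objects or the temperature.

## 1. Introduction

A library of skills is most useful when it solves tasks far larger than those it was trained on. Todorov (2009) showed that optimal value functions of linearly-solvable problems can be combined exactly. Van Niekerk et al. (2018) proved the same for unions of tasks in entropy-regularised RL. In their last experiment, the agent keeps following a composed policy after reaching a goal, and so greedily collects every object on the map. They give no guarantee for this *temporal* composition. How good is it under their regularised criterion, and can a library do better?

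The question joins two classical problems. At zero temperature it is the metric travelling salesman problem (TSP). There greedy composition is the nearest-neighbour rule, with worst-case ratio $\Theta(\log n)$ (Rosenkrantz et al., 1977), while constant ratios are achievable (Christofides, 1976; Karlin et al., 2021). At infinite temperature the agent walks randomly and its cost is a cover time, which Ding et al. (2012) determined up to a constant factor. In between, the agent must choose a distribution over routes that are both short and sufficiently random.

Zahavy et al. (2019) analyse greedy use of skills for discounted collection without regularisation. Ringstrom et al. (2020) plan over regularised goal-reaching skills, but use a table with $2^n$ task states. The related probability that a walk covers a graph unusually quickly has been studied on tori (Comets et al., 2013; Li et al., 2024) and for linear times (Dubroff & Kahn, 2021). We know of no polynomial-time method with a constant or logarithmic ratio that holds uniformly in the temperature.

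We prove two such guarantees, using one skill per object and one for returning home. Greedy composition has worst-case ratio $\Theta(\log n)$ at every temperature (Theorem 1). A new composition, which splices simulated random walks together along random spanning trees, has constant ratio (Theorem 2).

## 2. Background

Consider a countable state space $\mathcal S$, a finite action set $\mathcal A$ and deterministic dynamics $f$. The reward is $-c(s,a)$, where $c\ge c_0>0$. Given a reference policy $\bar\pi$ and a temperature $\tau>0$, a path $\gamma$ has *weight*
$$w(\gamma)=\prod_t\bar\pi_{s_t}(a_t)\,e^{-c(s_t,a_t)/\tau}.$$
Let $P(s,s')$ be the total weight of one-step paths from $s$ to $s'$. Its rows sum to at most $e^{-c_0/\tau}$. We regard $P$ as a Markov chain that *dies* with the remaining probability.

**Definition 1.** The environment is *reversible* if there is a positive function $m$ with $m_sP(s,s')=m_{s'}P(s',s)$ for all $s,s'$.

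We assume reversibility throughout. It holds, with constant $m$, in the grid-world of van Niekerk et al. under the uniform reference policy.

### 2.1. Entropy-Regularised Collection

Fix a home state $o$ and $n\ge1$ other states containing objects. These $n+1$ *sites* form a set $\mathcal X$, and we assume that they are mutually reachable. The agent starts at $o$. The episode ends when it has completed a *tour*, meaning that it has visited every object and returned to $o$.

The cost of a policy, which may depend on the history $h_t$, is
$$J(\pi)=\mathbb E\sum_t\Big(c(s_t,a_t)+\tau\,\mathrm{KL}\big[\pi(\cdot\mid h_t)\,\|\,\bar\pi_{s_t}\big]\Big).$$
A policy of finite cost defines a law $q$ on tours. Conversely, since the dynamics are deterministic, every such law defines a policy through its conditional action probabilities. The chain rule gives $J=\tau\sum_\gamma q(\gamma)\log(q(\gamma)/w(\gamma))$. By Gibbs' inequality, the optimal cost is
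$$J^*=\tau F,\qquad F=-\log p,$$
where $p$ is the probability that the chain completes a tour before dying.

An exact TSP solver is not enough for this task. Take $n+1$ states with one action leading to each, unit costs, a uniform reference policy and $\tau=1$. A fixed shortest tour costs $(n+1)(1+\log(n+1))$. Visiting the objects in uniformly random order saves $\log n!$, and so costs only $O(n)$.

### 2.2. Networks

From now on, *the chain* means $P$ observed only at sites. Its kernel $K$ is irreducible and reversible with respect to $m$, and its rows sum to at most $e^{-c_0/\tau}$. For a sequence of sites $\omega$, write $K(\omega)$ for the product of its transition probabilities. When a vector appears as a matrix, we mean the corresponding diagonal matrix. Define
$$L=m(I-K),\qquad g=L^{-1},\qquad M(x,y)=g(x,y)/g(y,y).$$
Then $M(x,y)$ is the probability of reaching $y$ from $x$. We will repeatedly use
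$$p\le M(o,x)M(x,o)\qquad\text{and}\qquad 1-p\le F.\tag{1}$$

The matrix $L$ describes an electrical network on $\mathcal X\cup\{\dagger\}$, where $\dagger$ represents death. The conductance between distinct sites is $-L_{xy}$, and the row sums of $L$ are the conductances to $\dagger$. We need two standard operations, in which consecutive repeats of a site are ignored.

* *Restriction.* Observing the walk on a subset $Y$ gives the network $L_Y=(g|_{Y\times Y})^{-1}$.
* *Doob transform.* If $h>0$ and $Lh\ge0$, then $hLh$ is a network with conductances $h_x(Lh)_x$ to $\dagger$. Jump probabilities are multiplied by $h_y/h_x$, so closed paths, and hence tours, keep their probabilities.

We also use the following known results.

**Lemma 1.** *Consider a finite connected network with a root. Let $\eta$ be its free field: the centred Gaussian vector that vanishes at the root and whose inverse covariance $L'$ is the Laplacian with the root deleted.*

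1. *(Aldous, 1990; Broder, 1989.) From any start, the edges by which the random walk first enters each vertex form a spanning tree. Its probability is proportional to the product of its conductances.*
2. *(Eisenbaum et al., 2000.) Run the walk from the root, with jump rates equal to the conductances, until it has spent time $t$ there. Let $\ell^t_x$ be the time spent at $x$. If $\tilde\eta$ is a free field independent of the walk, then $\ell^t+\frac12\tilde\eta^2$ has the law of $\frac12(\eta+\sqrt{2t})^2$.*
3. *(Lupu, 2016; Zhai, 2014, Theorem 3.1.) $\Pr(\ell^t>0\text{ everywhere})\le\Pr(\eta+\sqrt{2t}>0\text{ everywhere})$.*
4. *(Talagrand, 1996.) For a Borel set $A$ of positive probability, $\eta$ can be coupled with a vector $\zeta\in A$ so that $\mathbb E\langle\zeta-\eta,L'(\zeta-\eta)\rangle\le-2\log\Pr(\eta\in A)$.*

## 3. Greedy Composition

For each site $y$, the library contains the optimal regularised $Q$-function $Q_y$ of the task that ends on entering $y$. Put $Z_y=\exp(Q_y/\tau)$. These tasks have different absorbing sets, so composing them requires signed weights.

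For $y\in U\subseteq\mathcal X$, let $H^U_y(s,a)$ be the total weight of paths that begin with $(s,a)$ and end at $y$, on their first visit to $U$ at a positive time. We omit the initial factor $\bar\pi_s(a)$. Thus $Z_y=H_y^{\{y\}}$.

**Lemma 2.** *As row vectors, $(H^U_y)_{y\in U}=(Z_y)_{y\in U}\,(M|_{U\times U})^{-1}$. The library determines $M$, $K$ and, up to scale, $m$.*

*Proof.* Splitting a path at its first visit to $U$ gives $Z_y=\sum_{x\in U}H^U_xM(x,y)$. The matrix is invertible because $g$ is positive definite. We have $M(x,x)=1$ and $M(x,y)=\sum_a\bar\pi_x(a)Z_y(x,a)$ for $x\neq y$. Finally $K(x,y)=\sum_a\bar\pi_x(a)H^{\mathcal X}_y(x,a)$, and reversibility determines $m$. ∎

The optimal policy for reaching any member of $U$ is proportional to $\bar\pi\sum_{y\in U}H^U_y$. It generates the chain conditioned to reach $U$. *Greedy composition* follows this policy for the set of uncollected objects until that set is empty, and then follows the skill for $o$.

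To analyse it, we first show that a tour is costly if it must visit many poorly connected sites.

**Lemma 3.** *Let $y_1,\dots,y_k$ be distinct sites. Suppose that from each $y_i$ the chain reaches $\{y_j:j>i\}$ with probability at most $\varepsilon\le1/16$. Then $(k-1)\log(1/\varepsilon)\le8F$.*

*Proof.* Assume $k\ge2$. Let $A$ be the kernel of the chain observed on these sites, with consecutive repeats erased. Then $\sum_{j>i}A_{ij}\le\varepsilon$ and $\sum_jA_{ij}\le1$. By reversibility, $A$ is diagonally similar to the symmetric matrix $(\sqrt{A_{ij}A_{ji}})$. This matrix has norm at most $2\sqrt\varepsilon$, since
$$2\sum_{i<j}\sqrt{A_{ij}A_{ji}}\,|u_iu_j|\le2\Big(\sum_{i<j}A_{ij}u_i^2\Big)^{1/2}\Big(\sum_{i<j}A_{ji}u_j^2\Big)^{1/2}\le2\sqrt\varepsilon\,\|u\|^2.$$
By (1), with probability at least $p^2$ the chain goes from $y_1$ to $o$, completes a tour and returns to $y_1$. This takes at least $k$ steps of $A$. Hence
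$$p^2\le\sum_{l\ge k}(2\sqrt\varepsilon)^l\le(2\sqrt\varepsilon)^{k-1}\le\varepsilon^{(k-1)/4}.\qquad∎$$

**Theorem 1 (Greedy Composition).** *Greedy composition costs at most $800(2+\log n)J^*$. At every temperature there are reversible environments, with $n$ arbitrarily large, in which it costs $\Omega(\log n)J^*$.*

*Proof.* Divide the collection into $n$ stages. Let $z_t$ be the probability that the chain reaches an uncollected object from the start of stage $t$. Then $J/\tau$ is $\mathbb E\sum_t\log(1/z_t)$ plus the cost of returning home, which is at most $F$ by (1).

*Stages with $z_t\le1/16$.* Each term $\log(1/z_t)$ is at most $2F$ by (1). For $k\ge2$, apply Lemma 3 to the starting sites of the $k$ most expensive such stages, in chronological order. The $k$th largest term is then at most $8F/(k-1)$. These stages contribute at most $(10+8\log n)F$.

*The other stages.* Here $\log(1/z_t)\le3(1-z_t)$. Simulate the policy by running the chain and restarting it, after each death, from the start of the current stage. Let $y_1,\dots,y_R$ be the starting sites of the stages that contain a death. Then $\mathbb ER=\mathbb E\sum_t(1-z_t)$.

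The first restart from $y_i$ begins a fresh run, which we call run $i$. It collects any given uncollected object $y$ with conditional probability $M(y_i,y)$. Let $S_y$ be the sum of these probabilities over the runs $i$ that begin while $y$ is uncollected.

Take the exponential of the partial sum, and set it to zero once one of these runs collects $y$. This is a supermartingale, because $e^a(1-a)\le1$. Each summand is at most 1, so $\Pr(S_y>1+u\mid R\ge1)\le e^{-u}$. A union bound shows that $S=\max(1,\max_yS_y)$ satisfies
$$\mathbb E[S\mid R\ge1]\le2+\log n.$$

Now fix an outcome of the simulation. For $i<j$, the site $y_j$ is uncollected when run $i$ begins, so $\sum_{i<j}M(y_i,y_j)\le RS$. Select each $y_i$ independently with probability $\alpha=1/(32S)$. Discard a selected site if its $M$-values to later selected sites sum to more than $1/16$. By Markov's inequality, the expected number of survivors is at least
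$$\alpha R-16\alpha^2RS=R/(64S).$$
Lemma 3 allows at most $1+3F$ survivors, so $R\le64S(1+3F)$. Since $\Pr(R\ge1)\le1-p$,
$$\mathbb ER\le64(2+\log n)(1-p)(1+3F)\le256(2+\log n)F.$$
Adding the contributions proves the upper bound.

*Lower bound.* Take the metrics of Rosenkrantz et al. (1977), in which a nearest-neighbour tour is $\Omega(\log n)$ times optimal. Add a small $\delta$ to the distances along that tour and $2\delta$ to all others, so that its choices become strict. Give each point an action leading to it, with cost equal to the distance travelled, or 1 for staying put. Let $\bar\pi$ be uniform. As $\tau\to0$, the greedy and optimal costs converge to the corresponding tour lengths. Scaling up the costs has the same effect as lowering $\tau$. ∎

## 4. Near-Optimal Composition

We now plan an *itinerary*, which is the sequence of sites visited by a tour, including repeats. A leg from $x$ to $y$ is executed by the policy proportional to $\bar\pi H^{\mathcal X}_y$, whose path law is $w/K(x,y)$. An itinerary law $q$ therefore yields a policy of cost
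$$J=\tau\,\mathcal C(q),\qquad\mathcal C(q)=\sum_\gamma q(\gamma)\log\frac{q(\gamma)}{K(\gamma)}.\tag{2}$$

We build itineraries from two kinds of path. *Sweeps* are pieces of the unconditioned chain, and together they cover the objects. *Links* join the endpoints of the sweeps.

### 4.1. Sweeps

For $x\in U\subseteq\mathcal X$, let $\beta_U(x)$ be the probability that the chain from $x$ dies without visiting $U$ again. Set $\beta_U=0$ outside $U$. The equilibrium measure and capacity of $U$ are
$$e_U(x)=m_x\beta_U(x),\qquad\operatorname{cap}(U)=\sum_xe_U(x).$$
Decomposing at the last visit shows that $(ge_U)(x)$ is the probability of reaching $U$ from $x$. In particular, $ge_U\le1$.

A *sweep* of $U$ starts from the distribution $e_U/\operatorname{cap}(U)$ and follows the chain up to its last visit to $U$. These are the trajectories used in random interlacements (Sznitman, 2010). The path $\omega=(x_0,\dots,x_l)$ has probability
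$$\Lambda_U(\omega)=m_{x_0}\beta_U(x_0)K(\omega)\beta_U(x_l)/\operatorname{cap}(U),$$
which is unchanged if $\omega$ is reversed. There is exactly one last visit, so
$$\mathbb E\sum_i\beta_U(x_i)=1.\tag{3}$$

### 4.2. Links

Let $Y\ni o$ be a set of $v\ge2$ sites, and let $\theta$ be positive on $Y$ and zero elsewhere. The *stopped chain* halts with probability $\theta_x/(m_x+\theta_x)$ whenever it is at $x$, and otherwise takes a step of $K$.

Write $r(\omega)$ for the probability that it follows $\omega$ and then halts. Write $B(x,y)$ for the probability that it halts at $y$ when started from $x$. Summing over paths gives $B=(L+\theta)^{-1}\theta$. A *link* from $x$ to $y$ is a path drawn from the conditional law $r/B(x,y)$.

Give the complete graph on $Y$ the edge weights $\sigma_{xy}=\sqrt{B(x,y)B(y,x)}$. Then
$$\sigma_{xy}/B(x,y)=\sqrt{\theta_x/\theta_y}.\tag{4}$$
For an edge set $E$, let $\sigma(E)=\prod_{e\in E}\sigma_e$. Let $\mathcal T$ be the sum of $\sigma(T)$ over spanning trees $T$.

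The next lemma chooses $\theta$ by matrix scaling (Sinkhorn, 1964), so that spanning trees carry as much weight as tours, up to a constant factor per vertex.

**Lemma 4.** *In polynomial time we can find $\theta$ such that $\sum_e\sigma_e\le v/4$ and $\mathcal T\ge16^{-v}p$.*

*Proof.* All vectors and matrices in this proof are indexed by $Y$.

*Scaling.* We first find $b>0$ such that $k_x:=b_x(gb)_x\in[1/2,2]$ for all $x$. Let
$$\psi(b)=\tfrac12\langle b,gb\rangle-\sum_x\log b_x,$$
and start from $b_x=(v\,g(x,x))^{-1/2}$. Since $0\le g(x,y)\le\sqrt{g(x,x)g(y,y)}$, the initial value exceeds $\inf\psi$ by at most $\frac v2\log v$.

Multiplying $b_x$ by $\rho$ changes $\psi$ by at most $\frac12k_x(\rho^2-1)-\log\rho$. If $k_x\notin[1/2,2]$, the choice $\rho=k_x^{-1/2}$ lowers $\psi$ by at least $\frac12(k_x-1-\log k_x)>0.09$. Thus $O(v\log v)$ updates suffice.

Put $h=gb$ and $\theta=b/h$. Then $L_Yh=b$, so
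$$hL_Yh=\Delta+k,$$
where $\Delta$ is the Laplacian of a connected network on $Y$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_v$ be the eigenvalues of $k^{-1}\Delta$.

*Tours.* Restriction and the Doob transform show that the walk of $\Delta+k$, started at $o$, visits all of $Y$ before $\dagger$ with probability at least $p$. On this event, $\dagger$ is a leaf of the first-entrance tree. Let $t(\Delta)$ be the total weight of the spanning trees of $\Delta$. Lemma 1(1) and the matrix-tree theorem give
$$p\le\frac{t(\Delta)\sum_xk_x}{\det(\Delta+k)}=\prod_{i\ge2}\frac{\lambda_i}{1+\lambda_i}.\tag{5}$$

*Trees.* Since $\theta$ is supported on $Y$, the restriction of $B$ is $(L_Y+\theta)^{-1}\theta$. Therefore
$$\hat B:=h^{-1}Bh=(\Delta+2k)^{-1}k.$$
This matrix has row sums $1/2$ and eigenvalues $1/(2+\lambda_i)$. Also $\sigma_{xy}^2=\hat B(x,y)\hat B(y,x)$, so the arithmetic-geometric mean inequality gives $\sum_e\sigma_e\le v/4$. Moreover, $\hat B(x,y)=\sigma_{xy}\sqrt{k_y/k_x}\le2\sigma_{xy}$.

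Apply the directed matrix-tree theorem to $\frac12I-\hat B$, summing over the $v$ possible roots. Together with (5), it yields
$$v\,2^{v-1}\,\mathcal T\ge\prod_{i\ge2}\Big(\frac12-\frac1{2+\lambda_i}\Big)\ge4^{-(v-1)}\prod_{i\ge2}\frac{\lambda_i}{1+\lambda_i}\ge4^{-(v-1)}p.$$
Finally, $v\le2^{v-1}$. ∎

### 4.3. Splicing

Given an ordered list of paths, write down at each site the transitions that leave it, in order of occurrence. To *splice* the paths, start at $o$ and repeatedly take the first unused transition at the current site. The following is the last-exit argument of van Aardenne-Ehrenfest & de Bruijn (1951).

**Lemma 5.** *Suppose that every site has equally many incoming and outgoing transitions, every path ends in $Y$, and the last path is a closed walk from $o$ visiting all of $Y$. Then splicing uses every transition and ends at $o$.*

*Proof.* By balance, the splice can only become stuck at $o$. When it does, the unused transitions are balanced and none leaves $o$. If any remain, let $x\to y$ be the one that occurs latest in the list of paths.

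By balance, some unused transition leaves $y$. So $y\ne o$, and the last transition leaving $y$ is unused. But that transition occurs after $x\to y$. Indeed, either the path containing $x\to y$ continues, or it ends at $y\in Y\setminus\{o\}$ and the last path later leaves $y$. This is a contradiction. ∎

To meet these conditions we use parity correction, as in Christofides (1976). For any vertex set of even size, a spanning tree contains a unique edge set with odd degree exactly at those vertices. Correcting one tree inside another is due to Jaeger (1979), and the use of random trees for the TSP follows Asadpour et al. (2010).

---

**Algorithm 1: Sweep, Link and Splice**

**Input:** the library. **Output:** an itinerary. Every step is carried out in simulation.

1. Run the chain once from $o$. If it completes a tour, return that tour.
2. Let $U$ be the set of objects. While $U\ne\emptyset$, draw a sweep of $U$ and delete from $U$ the objects it visits. Let $Y$ consist of $o$ and the endpoints of the sweeps.
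3. Compute $\theta$ by Lemma 4. Draw independent spanning trees $T_1,T_2,T_3$ of $Y$, each with law $\sigma(T)/\mathcal T$.
4. Regard each sweep as an edge between its endpoints. Choose $E_1\subseteq T_1$ so that these edges together with $E_1$ have even degrees. Orient this graph so that in-degrees equal out-degrees. With probability $1/2$, reverse the whole orientation.
5. Choose $E_2\subseteq T_2$ so that the multigraph $T_3+E_2$ has even degrees. Take an Euler circuit of it from $o$.
6. Draw an independent link for each oriented edge of $E_1$ and of the circuit.
7. List the oriented sweeps in the order drawn, then the links of $E_1$ sorted by starting site, then the concatenated links of the circuit. Splice this list, and return the result up to the completion of a tour.

---

By Lemma 5, the output is an itinerary. Let $N\le n$ be the number of sweeps, and put $\Phi=\mathbb EN$.

**Lemma 6.** *The itinerary law $q$ of steps 2–7 satisfies $\mathcal C(q)\le3F+28\Phi+13$.*

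*Proof.* Call the three ordered groups of sweeps and links in step 7 the *record* $\xi$. It determines the successive sets $U_j$, the set $Y$, the vector $\theta$ and the output $\gamma(\xi)$. We compare its law with that of a procedure which reads the record from the randomness of the unconditioned chain.

*The probability of a record.* For any edge set $E$, Lemma 4 gives
$$\Pr(E\subseteq T_i\mid Y)\le\frac{\sigma(E)}{\mathcal T}\prod_e(1+\sigma_e)\le\frac{\sigma(E)\,e^{v/4}}{\mathcal T}.$$
Each recorded sweep $\omega_j$ was drawn in one of at most two equally likely orientations. The edges of the circuit can be divided between $T_3$ and $E_2$ in at most $4^v$ ways. Hence
$$\Pr(\xi)\le2^N\prod_j\Lambda_{U_j}(\omega_j)\cdot\frac{4^ve^{v/2}}{\mathcal T^3}\prod_{\text{links }\omega:x\to y}\frac{\sigma_{xy}\,r(\omega)}{B(x,y)}.\tag{6}$$

*The reader.* Following Diaconis & Fulton (1991), place at each site $x$ an infinite stack of independent instructions. An instruction is "go to $y$" with probability $K(x,y)$, and "die" otherwise. The reader moves by using the first unread instruction at its current site, and fails if told to die. With independent extra randomness, it proceeds as follows.

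1. While the set $U$ of objects it has not visited is nonempty, it starts a path from $e_U/\operatorname{cap}(U)$. At $x$ it ends the path with probability $\beta_U(x)/(1+\beta_U(x))$, and otherwise moves. It updates $U$ when the path ends.
2. It computes $Y$ and $\theta$. For each $x\in Y$ in order, it tosses a fair coin until the first tail, running one stopped chain from $x$ for each head.
3. It again tosses until the first tail, running one stopped chain for each head. The first starts at $o$, and each later one starts where the previous one halted.

A record of the algorithm requires at most $4v$ fair coin tosses. The reader therefore produces it with probability
$$\nu(\xi)\ge16^{-v}\prod_j\Big(\Lambda_{U_j}(\omega_j)\,e^{-\sum_{x\in\omega_j}\beta_{U_j}(x)}\Big)\prod_{\text{links }\omega}r(\omega),\tag{7}$$
where visits are counted with multiplicity.

If the reader produces $\xi$, the stacks begin with exactly the lists used to splice $\xi$. The chain driven from $o$ by the same stacks then completes the tour $\gamma(\xi)$. Distinct records are disjoint events, so
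$$\sum_{\xi:\gamma(\xi)=\gamma}\nu(\xi)\le K(\gamma).$$
The log-sum inequality now gives $\mathcal C(q)\le\mathbb E\log(\Pr(\xi)/\nu(\xi))$.

*The comparison.* Combining (4), (6), (7) and Lemma 4,
$$\log\frac{\Pr(\xi)}{\nu(\xi)}\le3F+N\log2+\Big(\tfrac12+18\log2\Big)v+\sum_j\sum_{x\in\omega_j}\beta_{U_j}(x)+\frac12\sum_{\text{links }x\to y}\log\frac{\theta_x}{\theta_y}.$$
By (3), the double sum has mean $\Phi$. The last sum telescopes around the circuit. Its part over $E_1$ has mean zero, because of the random reversal in step 4. The claim follows from $v\le2N+1$ and $\frac12+18\log2<13$. ∎

### 4.4. The Number of Sweeps

It remains to show that many sweeps are needed only when every policy is expensive. We compare both quantities with the free field. This use of isomorphism theorems goes back to Ding et al. (2012), and Li & Shi (2026) relate covering to positivity of the field on the lattice. The summation over scales is modelled on Maz'ya's capacitary inequality.

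**Lemma 7.** $\Phi\le324F+225$.

*Proof.* Let $\eta$ be the free field rooted at $\dagger$, so that its covariance is $g$. Write $\eta^-=\max(-\eta,0)$, and let $\chi$ denote a standard normal variable.

*Step 1: positivity.* Apply the Doob transform with $h=M(\cdot,o)$. The only conductance to $\dagger$ is now $1/g(o,o)$, at $o$. The transformed walk therefore dies when its time at $o$ reaches an independent exponential variable $t$ of mean $g(o,o)$.

The vector $\eta/h$ has inverse covariance $hLh$. It thus equals $\eta_o+\eta'$, where $\eta'$ is independent of $\eta_o$ and is the free field of the transformed network on $\mathcal X$, rooted at $o$.

The variable $\sqrt{2t/g(o,o)}$ has density $ue^{-u^2/2}$ for $u>0$. This is at most $\sqrt8\,u$ times the standard normal density. Taking $\chi=\eta_o/\sqrt{g(o,o)}$, Lemma 1(3) and Cauchy–Schwarz give
$$p\le\sqrt8\;\mathbb E\big[\chi^+\mathbf 1\{\eta>0\text{ on }\mathcal X\}\big]\le2\Pr(\eta>0\text{ on }\mathcal X)^{1/2}.$$
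By Lemma 1(4), we can couple $\eta$ with a vector $\zeta\ge0$ such that
$$\mathbb E\langle\zeta-\eta,L(\zeta-\eta)\rangle\le2(2F+\log4).\tag{8}$$

*Step 2: sweeps as excursions.* Run the walk of the original network from $\dagger$, treating $\dagger$ as an ordinary vertex. Its excursions form a Poisson process indexed by the time spent at $\dagger$. By path reversal, excursions that first enter $U$ at $x$ arrive at rate $e_U(x)$. Thus $\operatorname{cap}(U)$ is the rate of excursions meeting $U$, and is monotone and subadditive in $U$. Each such excursion visits a subset of $U$ with the same law as that visited by a sweep.

Let $W_a$ be the set of objects still unvisited when the time at $\dagger$ is $a^2/2$. The total number of changes of this set has the law of $N$. Since $W_a$ decreases with $a$,
$$\Phi=\int_0^\infty a\,\mathbb E\operatorname{cap}(W_a)\,da\le\frac32\sum_{a\in2^{\mathbb Z}}a^2\,\mathbb E\operatorname{cap}(W_a).\tag{9}$$

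*Step 3: one scale.* Fix a finite set of dyadic scales $a$. For each, Lemma 1(2) couples $\eta$ with a copy of $W_a$ and a free field $\tilde\eta$ independent of $W_a$, so that $|\eta_x+a|=|\tilde\eta_x|$ on $W_a$. In particular,
$$\eta_x^-\ge(a-|\tilde\eta_x|)^+\qquad\text{for }x\in W_a.$$
Realise these couplings and $\zeta$ on one space, conditionally independently given $\eta$. The copies of $W_a$ need not be nested.

Define
$$D_a=\{x:g(x,x)>a^2\},\qquad\mu_a=e_{W_a\setminus D_a}+e_{D_a}.$$
Then $g\mu_a\le2$, and the total mass satisfies $|\mu_a|\ge\operatorname{cap}(W_a)$.

For $x\notin D_a$ we have $\mathbb E(a-|\tilde\eta_x|)^+\ge a\,\mathbb E(1-|\chi|)^+>a/3$. For $x\in D_a$ we have $\mathbb E\eta_x^-\ge a\,\mathbb E\chi^+>a/3$. The first part of $\mu_a$ is independent of $\tilde\eta$ and the second is deterministic. Therefore
$$\mathbb E\langle\mu_a,\eta^-\rangle\ge\tfrac a3\,\mathbb E|\mu_a|.\tag{10}$$

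*Step 4: all scales.* Let $\mu$ be the restriction of $\sum_aa\mu_a$ to $\{x:\eta_x<0\}$, and put $\Sigma=\sum_aa^2\,\mathbb E|\mu_a|$. Since $g$ has nonnegative entries and $\langle\mu_a,g\mu_{a'}\rangle\le2|\mu_a|$,
$$\mathbb E\langle\mu,g\mu\rangle\le\sum_a2\,\mathbb E|\mu_a|\Big(a^2+2a\sum_{a'<a}a'\Big)\le6\Sigma.$$
Using (10), $\zeta\ge0$, Cauchy–Schwarz and (8), we obtain
$$\Sigma/3\le\mathbb E\langle\mu,-\eta\rangle\le\mathbb E\langle\mu,\zeta-\eta\rangle\le\sqrt{6\Sigma\cdot2(2F+\log4)}.$$
Thus $\Sigma\le108(2F+\log4)$ for every finite set of scales. By (9), $\Phi\le162(2F+\log4)$. ∎

We can now prove the main result.

**Theorem 2 (Near-Optimal Composition).** *In every deterministic reversible environment and at every temperature, the policy that executes the output of Algorithm 1 satisfies*
$$J\le\min\{\,16000\,J^*,\;\;3J^*+41\,\tau n\,\}.$$
*Planning uses only $\bar\pi$, $\tau$ and the library's values at the sites. Its expected number of real-arithmetic operations is polynomial in $n$, $|\mathcal A|$ and $1+\tau/c_0$, independently of the number of states. Each executed action needs only the library's values and $\bar\pi$ at the current state.*

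*Proof.* Step 1 succeeds with probability $p$, and its output then has the optimal law. Since $\mathcal C$ is convex, (2) and Lemma 6 give
$$J/\tau\le pF+(1-p)(3F+28\Phi+13)\le3F+(1-p)(28\Phi+13).$$
The second bound follows from $\Phi\le n$. For the first, Lemma 7 and (1) give
$$J/\tau\le3F+9072F+6313(1-p)\le15388F.$$

For the running time, the chain has expected length at most $1+\tau/c_0$, which bounds the simulations in steps 1 and 2. A link is sampled from a Doob transform of the stopped chain. This transform preserves return probabilities, so a link visits each site at most $1+\tau/c_0$ times in expectation. Weighted spanning trees can be sampled edge by edge using determinants. The remaining operations are linear algebra, Lemma 4 and elementary graph algorithms. ∎

## 5. Two Special Cases

### 5.1. Grid-Worlds

The agent of van Niekerk et al. (2018) does not return home. In environments like theirs, this changes the guarantee by a factor that is independent of the map and of $n$.

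**Corollary 1.** *Suppose that $P$ is symmetric and the episode ends at the last object. Then the library yields, in polynomial time, a policy whose cost is $O(1+\log(1+\tau/c_0))$ times optimal.*

*Proof.* Let $p_1=e^{-F_1}$ be the probability that the chain visits every object, so that the optimal cost is $\tau F_1$. Taking $m=1$ gives $1\le g(x,x)\le1+\tau/c_0$. Hence
$$M(x,o)\ge\frac{M(o,x)}{1+\tau/c_0}\ge\frac{p_1}{1+\tau/c_0},$$
and so $F\le2F_1+\log(1+\tau/c_0)$.

Let step 1 accept as soon as every object is visited, and otherwise truncate the itinerary at that moment. By the log-sum inequality, truncation cannot increase $\mathcal C$. Lemmas 6 and 7 give $J/\tau\le F_1+(1-p_1)\,O(F+1)$. Now use $1-p_1\le\min(1,F_1)$. ∎

### 5.2. Low Temperature

As $\tau\to0$, the ratio in Theorem 2 tends to at most 3. Specialised TSP algorithms do better in this limit, but some constant loss is unavoidable.

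To see this, take the metric environments from the proof of Theorem 1 with distances in $\{1,2\}$, and set $\tau=1/n$. Then $J^*$ exceeds the shortest tour length by only $O(\log n)$, while any policy's expected tour length is at most its cost. This case of the TSP is APX-hard (Papadimitriou & Yannakakis, 1993). Randomised polynomial-time algorithms therefore cannot achieve ratios arbitrarily close to 1 unless $\mathrm{NP}=\mathrm{RP}$.

## 6. Conclusion

In reversible environments, $n+1$ value functions suffice to collect $n$ objects at a constant multiple of the optimal regularised cost, at any temperature. Greedy composition loses a logarithmic factor in the worst case, and never more.

The constants are large and have not been optimised, and we make no empirical claims. The analysis assumes exact value functions and a separate skill for each object. Whether a constant ratio is possible without reversibility remains open.
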